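# Stability without smooth Lyapunov functions: energy shaping with indefinite metrics in two degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytic energy shaping without gyroscopic forces is studied for analytic simple mechanical systems with two degrees of freedom and one actuator. Every linearly controllable system of this kind is shown to have a Lyapunov stable closed loop with an indefinite metric. However, if the actuated direction is not parallel for the open-loop metric, then for almost every potential with a prescribed finite jet, no closed loop with an indefinite metric and a nondegenerate potential has a smooth Lyapunov function. An example is given which is Lyapunov stabilizable by such feedback although none of its closed loops, degenerate or not, has a smooth Lyapunov function.

## 1. Introduction

Energy shaping stabilizes a mechanical system by a feedback which turns it into another mechanical system. The attraction of the method is that the feedback comes with a Lyapunov function. If the closed-loop metric and the Hessian of the closed-loop potential are positive-definite, the closed-loop energy is one.

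The Lagrangian and Hamiltonian versions of the method were developed in [5] and [16]. Without gyroscopic forces, the $\lambda$-method of Auckly, Kapitanski and White [3] reduces the design to linear partial differential equations. Auckly and Kapitanski [2] observed that these equations always have certain basic solutions, and that a drop of rank at the equilibrium may leave no others.

For one degree of underactuation, Gharesifard [9] exhibited a linearly controllable system which cannot be stabilized in this way with a positive-definite metric. He also showed that linear controllability suffices once indefinite metrics are admitted. Here stabilization means that $\mathbb G_{\rm cl}^{-1}\operatorname{Hess}V_{\rm cl}$ is made diagonalizable with positive eigenvalues. This gives stability of the linearization, which for an indefinite energy does not imply Lyapunov stability [15, Chapter 13]. With gyroscopic forces, Chang [6, 7] obtained a positive-definite energy for every linearly controllable system with one degree of underactuation. For two degrees of freedom, Grillo, Salomone and Zuccalli [10] characterized the systems which have a Lyapunov function of the form kinetic plus potential energy under some feedback.

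These results do not say whether indefinite metrics can replace gyroscopic forces in the nonlinear problem. An indefinite energy is not a Lyapunov function, but some other function might be, and the designer has several free functions with which to arrange this. We examine the question for two degrees of freedom, analytic data, and analytic closed loops without gyroscopic forces. The conclusion of [9] can then always be improved to Lyapunov stability (Theorem 4.1). It cannot be improved to the existence of a smooth Lyapunov function (Section 6).

Our main result, Theorem 5.6, shows that this failure is the rule. Suppose that the actuated direction is not parallel. Then, for almost every potential in a Gaussian family with a prescribed finite jet, a closed loop with nondegenerate potential has a smooth Lyapunov function only if its energy is already definite. The parallel case is a true exception (Proposition 4.2).

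Theorem 5.6 is a nonintegrability statement. Nonintegrability of typical Hamiltonians goes back to Poincaré [17], Siegel [18], and Markus and Meyer [14]. See [13] for generic metrics and [8] for random potentials. Those results concern one typical Hamiltonian. Here the closed loop is chosen after the potential, from an infinite-dimensional family, and every choice has to be excluded. Indeed, if arbitrary corrections of high order are allowed, a nonresonant equilibrium can always be made integrable [19]. Our proof combines Poincaré's obstruction on resonant tori with a comparison between functions of one and of two variables. The idea of such a comparison is due to Vitushkin [20] and to Kolmogorov and Tikhomirov [12].

Section 2 states the problem, and Section 3 collects the results that we need on the matching equations and on stability. Section 4 gives the positive results. Section 5 proves the main theorem, and Section 6 contains the example.

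**Notation.** The Lie derivative is $\mathcal L$, and Hessians of potentials are taken at the origin. We write $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, and $|\theta|$ is the distance from $\theta\in\mathbb T^2$ to $0$. For functions on the plane, a norm $\|\cdot\|_{C^j}$ with no domain indicated is taken on $[-1,1]^2$. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. Statement of the problem

The problem is local, so we work near the origin of $\mathbb R^2$, with coordinates $q=(x,y)$. An *open-loop system* $\Sigma=(\mathbb G,V,\mathcal W)$ consists of an analytic Riemannian metric $\mathbb G$, an analytic potential $V$ with $dV(0)=0$, and an analytic line subbundle $\mathcal W$ of the cotangent bundle. Its controlled trajectories are the curves satisfying
$$\mathbb G(\nabla_{\dot q}\dot q,\cdot)+dV\in\mathcal W ,$$
where $\nabla$ is the Levi-Civita connection.

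Let $(X,X^\perp)$ be an analytic orthonormal frame such that $\mathcal W$ annihilates $X$. Define the *connection form* $\omega$ by $\nabla_ZX=\omega(Z)X^\perp$. Then $\mathcal W$ is parallel exactly when $\omega\equiv0$. Put
$$v_{11}=\operatorname{Hess}V(X,X),\qquad v_{12}=\operatorname{Hess}V(X,X^\perp).$$
In linear coordinates adapted to the frame, the linearized unactuated equation is $\ddot x=-v_{11}x-v_{12}y$. Hence $\Sigma$ is linearly controllable exactly when $v_{12}\ne0$.

**Definition 2.1.** A *closed loop* of $\Sigma$ is a pair of analytic germs $(\mathbb G_{\rm cl},V_{\rm cl})$ at the origin such that

1. $\mathbb G_{\rm cl}$ is a nondegenerate metric of any signature, $V_{\rm cl}(0)=0$ and $dV_{\rm cl}(0)=0$;
2. every motion of the Lagrangian $\frac12\mathbb G_{\rm cl}(\dot q,\dot q)-V_{\rm cl}$ is a controlled trajectory of $\Sigma$.

It is *nondegenerate* if $\det\operatorname{Hess}V_{\rm cl}\neq0$, and of *saddle type* if this determinant is negative. It is *definite* if $\mathbb G_{\rm cl}$ and $\operatorname{Hess}V_{\rm cl}$ are both positive-definite or both negative-definite.

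These are the closed loops produced by the energy shaping feedbacks of [9]. We regard each as the Hamiltonian system with energy
$$H(q,p)=\tfrac12\mathbb G_{\rm cl}^{-1}(p,p)+V_{\rm cl}(q).$$
Its flow preserves volume, so it is never asymptotically stable.

**Definition 2.2.** A *smooth Lyapunov function* for a closed loop is a $C^\infty$ function $F(q,p)$, defined near the origin, which vanishes at the origin, is positive elsewhere, and is nonincreasing along trajectories.

No condition is placed on the Hessian of $F$ or on its dependence on $p$.

To give a meaning to "almost every potential", fix an analytic germ $V_0$ with $dV_0(0)=0$ and an integer $r\ge3$. Let
$$V=V_0+\sum_{|\alpha|\ge r}\gamma_\alpha\frac{q^\alpha}{\alpha!},\tag{2.1}$$
where the $\gamma_\alpha$ are independent standard Gaussian variables. The sum is almost surely an entire function, and we discard the outcomes for which it is not. It does not affect linear controllability. With positive probability it is smaller than any given bound on any given compact set.

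## 3. Summary of some matching and stability results

### 3.1. The $\lambda$-method

We recall the equations of [2, 3] in the form that we use. Write $X^\flat=\mathbb G(X,\cdot)$. Given $\mathbb G_{\rm cl}$, define the nowhere vanishing vector field $Y=\nu X+\beta X^\perp$ by $\mathbb G_{\rm cl}(Y,\cdot)=X^\flat$.

A curve is a controlled trajectory exactly when
$$\tfrac d{dt}X^\flat(\dot q)=\tfrac12(\mathcal L_X\mathbb G)(\dot q,\dot q)-XV .$$
Along the motions of $(\mathbb G_{\rm cl},V_{\rm cl})$, the left side equals $\frac12(\mathcal L_Y\mathbb G_{\rm cl})(\dot q,\dot q)-YV_{\rm cl}$. Thus condition 2 of Definition 2.1 is equivalent to
$$\mathcal L_Y\mathbb G_{\rm cl}=\mathcal L_X\mathbb G,\qquad YV_{\rm cl}=XV.\tag{3.1}$$
Contracting the first equation with $Y$ gives $\mathcal L_YX^\flat=(\mathcal L_X\mathbb G)(Y,\cdot)$. By Cartan's formula, this says that $d\nu(Z)=2\mathbb G(\nabla_ZX,Y)$ for all $Z$. We obtain the $\lambda$-equation
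$$d\nu=2\beta\,\omega.\tag{3.2}$$
Differentiating the second equation of (3.1) at the origin gives
$$\operatorname{Hess}V_{\rm cl}(Y,\cdot)=\operatorname{Hess}V(X,\cdot).\tag{3.3}$$

### 3.2. Arnold's stability theorem

**Theorem 3.1** (Arnold; see [15, Chapter 13]). *Let $H$ be analytic near an equilibrium at $0\in\mathbb R^4$, with quadratic part $\pm(\Omega_1J_1-\Omega_2J_2)$. Here $J_i=\frac12(q_i^2+p_i^2)$, $\Omega_i>0$, and $\Omega_1/\Omega_2$ is irrational. Let $H_4(J_1,J_2)$ be the quartic part of the Birkhoff normal form. If $H_4(\Omega_2,\Omega_1)\ne0$, the equilibrium is Lyapunov stable.*

### 3.3. A consequence for definite closed loops

The solution procedure of [2] gives the following criterion.

**Proposition 3.2.** *A linearly controllable system has a definite closed loop if and only if $v_{11}>0$, or $\beta\omega$ is closed for some analytic germ $\beta$ with $\beta(0)\ne0$.*

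*Proof.* Changing the signs of both $\mathbb G_{\rm cl}$ and $V_{\rm cl}$ does not change the motions, so it suffices to consider positive-definite pairs. For such a pair, evaluating both forms on $Y$ and using (3.3) gives
$$\nu(0)>0,\qquad v_{11}\nu(0)+v_{12}\beta(0)>0.\tag{3.4}$$
With (3.2), this proves necessity.

Conversely, either condition gives a solution of (3.2) satisfying (3.4). In the first case take $\nu=1$ and $\beta=0$. In the second, multiply $\beta$ by a suitable constant and integrate.

Let $\Gamma$ be a line through the origin transverse to $Y$, and let $\zeta$ be a nowhere vanishing analytic one-form annihilating $Y$. Solve the transport equations (3.1) with the data $\mathbb G_{\rm cl}=(X^\flat)^2/\nu+\zeta^2$ and $V_{\rm cl}=C|q|^2$ along $\Gamma$. The one-form $\mathbb G_{\rm cl}(Y,\cdot)-X^\flat$ is zero at the points of $\Gamma$. By (3.2) it is annihilated by $\mathcal L_Y$, so it vanishes. We have obtained a closed loop with a positive-definite metric. By (3.3) and (3.4), $\operatorname{Hess}V_{\rm cl}$ is positive-definite for large $C$. ∎

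## 4. Lyapunov stabilization with an indefinite metric

**Theorem 4.1.** *Every linearly controllable system $\Sigma$ as in Section 2 has a nondegenerate closed loop with an indefinite metric for which the origin is Lyapunov stable.*

*Proof.* Choose analytic coordinates with $\mathcal W=\operatorname{span}\{dy\}$ and with $(X,X^\perp)=(\partial_x,\partial_y)$ at the origin. Assume that $V(0)=0$. Terms in the Lagrangian which depend only on $(y,\dot y)$ do not affect the unactuated equation. Hence
$$\mathbb G_{\rm cl}=\mathbb G+(g_0-1)\,dy^2,\qquad V_{\rm cl}=V+\tfrac12\big(k_0-V_{yy}(0)\big)y^2+\kappa y^4$$
is a closed loop for all constants $g_0\neq0$, $k_0$ and $\kappa$.

Choose $\mu_1,\mu_2>\max(v_{11},0)$ such that the numbers $\Omega_i=\sqrt{\mu_i}$ have irrational ratio. Set
$$g_0=-\frac{v_{12}^2}{(\mu_1-v_{11})(\mu_2-v_{11})}<0,\qquad k_0=g_0(\mu_1+\mu_2-v_{11}).$$
Then $\mathbb G_{\rm cl}^{-1}\operatorname{Hess}V_{\rm cl}$ has trace $\mu_1+\mu_2$ and determinant $\mu_1\mu_2$ at the origin. Its two eigenvectors are orthogonal for the indefinite form $\mathbb G_{\rm cl}(0)$, so this form takes opposite signs on them. In normal coordinates, the quadratic part of $H$ is therefore as in Theorem 3.1.

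The parameter $\kappa$ does not change the terms of $H$ of degree at most three. It adds to $H_4(J)$ the mean of $\kappa y^4$ over the torus with actions $J$. The mean of $y^4$ is positive at $J=(\Omega_2,\Omega_1)$. Theorem 3.1 thus applies for all but one value of $\kappa$. ∎

When $\mathcal W$ is parallel, more is true.

**Proposition 4.2.** *If $\Sigma$ is linearly controllable and $\omega\equiv0$, some nondegenerate closed loop with an indefinite metric has an analytic Lyapunov function.*

*Proof.* There are coordinates in which $\mathbb G=dx^2+dy^2$ and $X=\partial_x$. Since $v_{12}\neq0$, the functions $x$ and $z=\partial V/\partial x$ are also coordinates. The unactuated equation is $\ddot x=-z$.

Take $\mathbb G_{\rm cl}=dx^2-dz^2$ and $V_{\rm cl}=xz-\frac32z^2$. The equations of motion are $\ddot x=-z$ and $\ddot z=x-3z$, so this is a closed loop. It is linear, with squared frequencies $(3\pm\sqrt5)/2>0$. Hence it conserves a positive-definite quadratic form. ∎

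## 5. Nonexistence of smooth Lyapunov functions

Throughout this section $\mathbb G$, $\mathcal W$, $V_0$ and $r$ are fixed, $\omega\not\equiv0$, and $V$ ranges over the potentials (2.1). The argument has four steps.

1. To accuracy $e^{-L}$, the designer has at most $e^{CL^2}$ choices.
2. A smooth Lyapunov function for a closed loop of saddle type produces invariant tori through states of rest.
3. Two nearby closed loops with such tori satisfy many approximately linear constraints.
4. Far more than $L$ of these constraints act independently on $V$. The probability of meeting them is then too small to be offset by the designer's choices.

### 5.1. Counting closed loops

Let $m$ be a positive integer. We say that a closed loop has *size $m$* and *axis* $\Gamma=\{q^i=0\}$ if $|Y^i(0)|\ge1/m$ and
$$\mathbb G,\ X,\ X^\perp,\ \omega,\ V_0,\ Y,\ \mathbb G_{\rm cl},\ \mathbb G_{\rm cl}^{-1},\ V_{\rm cl}$$
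extend holomorphically to the complex ball $|q|<1/m$ and are bounded there by $m$. Every closed loop has a size and an axis.

Let $\Delta$ be the real disc $|q|\le1/(8m)$. By Cauchy's estimates, there is a closed disc $K$ about the origin, depending only on $m$, which is covered by a flow box of $Y$ based on $\Gamma$ and contained in $\Delta$. The flow box and its inverse have bounds depending only on $m$. Integration along $Y$ gives, for any smooth function or two-tensor $u$,
$$\|u\|_{C^1(K)}\le C\big(\|u\|_{C^1(\Gamma\cap\Delta)}+\|\mathcal L_Yu\|_{C^1(\Delta)}\big).\tag{5.1}$$
The norm on $\Gamma\cap\Delta$ involves all components of $u$ and their derivatives along $\Gamma$.

Put $\mathcal K=K\times\{|p|\le1\}$. For a function $\phi$, define $\mathcal T\phi$ by
$$Y(\mathcal T\phi)=X\phi,\qquad \mathcal T\phi|_\Gamma=0 .$$
Then $\|\mathcal T\phi\|_{C^1(K)}\le C\|\phi\|_{C^2}$. When two closed loops are compared, the second carries a tilde, and $\mathcal T$ belongs to the first.

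**Proposition 5.1.** *Fix $m$ and $\Gamma$. There is a constant $C$ such that, for every $L\ge1$, the triples $(V,\mathbb G_{\rm cl},V_{\rm cl})$ of size $m$ and axis $\Gamma$ can be split into at most $e^{CL^2}$ classes, within each of which*
$$\|\tilde H-H-\mathcal T(\tilde V-V)\|_{C^1(\mathcal K)}\le Ce^{-L}.$$

*Proof.* A bounded family of holomorphic functions on a disc in $\mathbb C$ splits into $e^{CL^2}$ sets of $C^1$-diameter at most $e^{-L}$ on a smaller disc. To see this, record $O(L)$ Taylor coefficients, each to $O(L)$ digits.

Choose $q_1\in\Delta$ with $\omega(q_1)\neq0$. Near $q_1$ there are holomorphic coordinates $(t_1,t_2)$ in which $\omega=\mu\,dt_1$, with $\mu$ nowhere zero. By (3.2), $\nu$ depends only on $t_1$, and $\beta=\nu'/(2\mu)$. Thus, for $L'\ge1$, the fields $Y$ split into $e^{CL'^2}$ sets of diameter at most $Ce^{-L'}$ on a fixed small complex ball about $q_1$.

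Apply Hadamard's three-circles theorem on the complex lines through $q_1$, with middle radius $1/(2m)$ and outer radius $3/(4m)$. Take $L'$ to be a large constant multiple of $L$. Cauchy's estimates then give $\|\tilde Y-Y\|_{C^2(\Delta)}\le Ce^{-L}$ within each set.

Split further so that $V_{\rm cl}$ and the components of $\mathbb G_{\rm cl}$, restricted to $\Gamma\cap\Delta$, are determined to within $e^{-L}$ in $C^1$. These are four functions of one variable, so there are at most $e^{CL^2}$ classes in all. By (3.1),
$$\mathcal L_Y(\tilde{\mathbb G}_{\rm cl}-\mathbb G_{\rm cl})=\mathcal L_{Y-\tilde Y}\tilde{\mathbb G}_{\rm cl},\qquad Y\big(\tilde V_{\rm cl}-V_{\rm cl}-\mathcal T(\tilde V-V)\big)=(Y-\tilde Y)\tilde V_{\rm cl}.$$
The claim follows from (5.1) and the bounds on the inverse metrics. ∎

### 5.2. Invariant tori through states of rest

**Proposition 5.2.** *Suppose that a closed loop of saddle type, with size $m$ and axis $\Gamma$, has a smooth Lyapunov function. Then there are a closed disc $B$ with rational center and radius, a covector $\xi\in\mathbb Q^2$, an open disc $U$ with $\overline U\subset K\setminus\Gamma$, and a smooth embedding*
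$$\Phi:B\times\mathbb T^2\to\operatorname{int}\mathcal K,\qquad \Phi(I,\theta)=(q(I,\theta),p(I,\theta)),$$
*with the following properties.*

1. *The form $\Phi^*(p\,dq)-I\,d\theta$ is exact, and $H\circ\Phi=h(I)$ with $\nabla h$ nowhere zero.*
2. *The map $a(I)=q(I,0)$ embeds $B$ in $U$, and $\partial_\theta q(I,0)=0$.*
3. *The functions $\xi(X)$ and $\xi(Y)$ have no zero on $\overline U$, and*
$$|\nabla_\theta(\xi\cdot q(I,\theta))|\ge c|\theta|\quad\text{whenever }q(I,\theta)\in U.\tag{5.2}$$
4. *Either $\partial_1h/\partial_2h$ is defined and has no critical point on $B$ (the twist case), or $h(I)=g(\mathbf e\cdot I)$ for a function $g$ and a unit vector $\mathbf e$ (the twistless case).*

*Proof.* Let $F$ be the Lyapunov function, restricted to a small ball, and let $\varphi_t$ be the flow. A small sublevel set $S$ of $F$ is compact and forward invariant. Since $\varphi_t$ preserves volume, $\varphi_t(S)$ has full measure in $S$, and $\int_S(F-F\circ\varphi_t)=0$ for $t\ge0$. The integrand is nonnegative, so $F$ is a first integral near the origin. The involution $\iota(q,p)=(q,-p)$ reverses the flow. Replacing $F$ by $F+F\circ\iota$, we may assume that $F\circ\iota=F$.

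The zero set of $V_{\rm cl}$ contains a smooth arc through the origin, on which $dV_{\rm cl}$ vanishes only at the origin. The function $F(\cdot,0)$ is not constant on any subarc containing the origin. Hence $q\mapsto(H,F)(q,0)$ is a diffeomorphism on some open sets arbitrarily near the origin.

In such a set choose $a_0\notin\Gamma$ so that $(H,F)(a_0,0)$ is a regular value of $(H,F)$ and $\xi_0=dV_{\rm cl}(a_0)$ is not null for $\mathbb G_{\rm cl}^{-1}$. Almost every point will do, by Sard's theorem and because the analytic function $\mathbb G_{\rm cl}^{-1}(dV_{\rm cl},dV_{\rm cl})$ has a nonzero quadratic part. If $a_0$ is close enough to the origin, the level set through $(a_0,0)$ is a compact subset of $\operatorname{int}\mathcal K$.

By the Liouville–Arnold theorem [1, Chapter 10], its component through $(a_0,0)$ is a torus. A neighborhood of this torus has action-angle coordinates, in which $2\pi I_1$ and $2\pi I_2$ are the periods of $p\,dq$. The zero section is Lagrangian and transverse to the tori near $(a_0,0)$, so we may take it as $\{\theta=0\}$. Write $a_0=a(I_0)$.

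The antisymplectic map $\iota$ preserves each of these tori, since it preserves $(H,F)$ and fixes a point of the torus. It therefore reverses the flows of the actions, and $\iota\Phi(I,\theta)=\Phi(I,-\theta)$. In particular $q(I,\theta)$ is even in $\theta$. This gives properties 1 and 2 near $I_0$.

If the direction of $\nabla h$ is constant near $I_0$, we are in the twistless case. Otherwise we reach the twist case by moving $I_0$ slightly and, if necessary, exchanging the indices.

It remains to prove property 3. On the torus $I=I_0$ we have
$$V_{\rm cl}(q)-V_{\rm cl}(a_0)=-\tfrac12\mathbb G_{\rm cl}^{-1}(p,p).\tag{5.3}$$
At $\theta=0$ we have $p=0$ and $\partial_\theta q=0$, so $\partial_\theta p$ is invertible. By (5.3), the Hessian of $\xi_0\cdot q$ there is $-\mathbb G_{\rm cl}^{-1}(\partial_\theta p,\partial_\theta p)$, which is nondegenerate. Since $\theta=0$ is a critical point for all $(I,\xi)$, inequality (5.2) holds on a fixed neighborhood $\Theta$ of $0$, for $(I,\xi)$ near $(I_0,\xi_0)$.

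Now suppose that $q(I_0,\theta)=a_0$ and $\theta\ne0$. Then $p\neq0$, and $p$ is null by (5.3). The derivative of $\xi_0\cdot q$ along the flow is $\mathbb G_{\rm cl}^{-1}(\xi_0,p)$. It is nonzero, because in dimension two the only covectors orthogonal to a nonzero null covector are its multiples.

Thus $|q-a_0|+|\nabla_\theta(\xi\cdot q)|$ has a positive lower bound outside $\Theta$, for $(I,\xi)$ near $(I_0,\xi_0)$. Choose a rational $\xi$ near $\xi_0$ which annihilates neither $X(a_0)$ nor $Y(a_0)$. Then choose $U$ about $a_0$, and finally $B$ about $I_0$, sufficiently small. ∎

### 5.3. Constraints on nearby closed loops

Fix a closed loop and a chart as in Proposition 5.2. In this subsection and the next, constants may depend on them. Let $B'$ be the disc concentric with $B$ and of half its radius. For a function $u$ on $\mathcal K$, put
$$\hat u(I,k)=\frac1{4\pi^2}\int_{\mathbb T^2}u(\Phi(I,\theta))\,e^{-\mathrm ik\cdot\theta}\,d\theta .$$
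In the twist case, we call a functional *admissible* if it has the form
$$\Lambda u=\hat u(I,k),\qquad I\in B',\quad k\in\mathbb Z^2\setminus\{0\},\quad k\cdot\nabla h(I)=0 .$$
In the twistless case, the admissible functionals are
$$\Lambda u=\hat u(I,0)-\tfrac12\hat u(I+\tau,0)-\tfrac12\hat u(I-\tau,0),\qquad I\pm\tau\in B',\quad \mathbf e\cdot\tau=0 .$$

**Proposition 5.3.** *Consider a second closed loop and chart, with the same $K$ and $B$ and in the same case. Suppose that, on $B\times\mathbb T^2$,*
$$\|\tilde h\|_{C^2}\le M,\qquad\|(\tilde\Phi,\tilde h)-(\Phi,h)\|_{C^1}\le\eta .$$
*Put $\delta=\tilde H-H$. If $\eta$ is small enough, every admissible functional satisfies*
$$|\Lambda\delta|\le C\eta\,\|\delta\|_{C^1(\mathcal K)}.$$
*The constant and the threshold for $\eta$ depend only on $\Phi$, $h$ and $M$.*

*Proof.* Write $\|\delta\|=\|\delta\|_{C^1(\mathcal K)}$ and work in the chart $\Phi$. On a neighborhood of $B'\times\mathbb T^2$, the map $\Phi^{-1}\circ\tilde\Phi$ and its inverse are defined and are $C\eta$-close to the identity in $C^1$.

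*Twist case.* Let $\tilde I$ denote the actions of the second closed loop, and put $J=k\cdot\tilde I/|k|$. Then $dJ=k\cdot dI/|k|+O(\eta)$. The identity $\{H+\delta,J\}=0$ gives
$$\nabla h\cdot\partial_\theta J=\frac{k}{|k|}\cdot\partial_\theta\delta+O(\eta\|\delta\|).$$
The $k$th Fourier coefficient of the left side vanishes at $I$. Hence $|k|\,|\hat\delta(I,k)|\le C\eta\|\delta\|$.

*Twistless case.* For $I\in B'$, the torus $\tilde I=I$ is a graph $\theta\mapsto I+v(\theta)$ with $|v|\le C\eta$. By property 1 for both charts, $v\cdot d\theta$ is exact, so $v$ has mean zero. On this torus,
$$g(\mathbf e\cdot I+\mathbf e\cdot v)+\delta(I+v,\theta)=\tilde h(I).\tag{5.4}$$
The function $\mathbf e\cdot v$ vanishes somewhere, so $|\tilde h(I)-h(I)|\le\|\delta\|$. Since $|g'|\ge c$, equation (5.4) now gives $|\mathbf e\cdot v|\le C\|\delta\|$ everywhere. Thus $(\mathbf e\cdot v)^2\le C\eta\|\delta\|$. Expanding $g$ in (5.4) and averaging, we find
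$$\hat\delta(I,0)=\tilde h(I)-h(I)+O(\eta\|\delta\|).\tag{5.5}$$

The function $h$ takes the same value at $I$ and $I\pm\tau$. Write $\tilde h(I)=\tilde g(\tilde{\mathbf e}\cdot I)$, where $|\tilde g'|\ge c$ and $|\tilde g''|\le CM$. Then
$$|\tilde{\mathbf e}\cdot\tau|\le C|\tilde h(I+\tau)-\tilde h(I)|\le C\min(\eta,\|\delta\|).$$
The second difference of $\tilde h$ with step $\tau$ is therefore $O(\eta\|\delta\|)$. The claim follows from (5.5). ∎

### 5.4. Independence of the constraints

Let $s$ be a large integer, and set
$$\ell=s^{-10},\quad N=s^{11},\quad n=s^{12},\quad L=s^{13},\quad D=s^{14},\quad\eta=s^{-23}.\tag{5.6}$$
No constant below depends on $s$. The next lemma says that a torus detects a small wave packet with direction $\xi$ only if its rest point $a(I)$ is close to the packet.

**Lemma 5.4.** *Let $b$ be supported in a disc in $U$ with center $z$ and radius $\ell$, and suppose that $|\partial^\alpha b|\le C_\alpha\ell^{-|\alpha|}$ for all $\alpha$. Put $u=b\,e^{\mathrm iN\xi\cdot q}$. For $I\in B$ and $|k|\le s^5$,*
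$$|\hat u(I,k)|\ge cN^{-1}\big(|b(a(I))|-C/s\big).$$
*If $|a(I)-z|\ge2\ell$, then $|\hat u(I,k)|\le Cs^{-50}$.*

*Proof.* By property 2, we can write $q(I,\rho w)=a(I)+\rho^2q_\rho(w)$. All derivatives of $q_\rho$ are bounded on $|w|\le2$, uniformly in $I$ and in $0<\rho\le1$. Let $\rho_0=c_0\sqrt\ell$, with $c_0$ so small that $|q-a(I)|\le\ell/2$ for $|\theta|\le2\rho_0$.

Use a dyadic partition of unity on $\mathbb T^2$. It has a central piece supported in $|\theta|\le2\rho_0$, an outer piece supported at a fixed distance from $0$, and $O(\log s)$ pieces supported in annuli $\rho/2\le|\theta|\le2\rho$ with $\rho_0\le\rho\le1$.

On an annulus, substitute $\theta=\rho w$. Up to a constant, the phase is $N\rho^2\,\xi\cdot q_\rho(w)$. By (5.2), the gradient of $\xi\cdot q_\rho$ is bounded below on the support of the integrand. Apart from the cutoff, the amplitude is
$$b\big(a(I)+\rho^2q_\rho(w)\big)\,e^{-\mathrm i\rho k\cdot w}.$$
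Its derivatives of order $j$ are $O((\rho^2/\ell)^j)$, because $\rho^2/\ell\ge c_0^2$ and $\rho|k|\le\rho/\sqrt\ell\le C\rho^2/\ell$. Each integration by parts therefore gains a factor $O(1/(N\ell))=O(1/s)$. The same holds on the outer piece, without rescaling. Together these pieces contribute $O(s^{-50})$.

The central piece vanishes if $|a(I)-z|\ge2\ell$. In general, the substitution $\theta=\rho_0w$ turns it into $\rho_0^2$ times an oscillatory integral with large parameter $N\rho_0^2=c_0^2s$. The amplitude and the phase have uniformly bounded derivatives. By (5.2), the only critical point is $w=0$, and it is uniformly nondegenerate.

By the stationary phase formula [11, Theorem 7.7.5], the modulus of this piece is
$$\frac{1}{2\pi N}\,\big|\det\partial_\theta^2(\xi\cdot q)(I,0)\big|^{-1/2}\big(|b(a(I))|+O(1/s)\big).$$
This proves both statements. ∎

Fix a smooth function $0\le\chi\le1$, supported in the unit disc and equal to $1$ on the disc of radius $1/2$. Put $\chi_z(q)=\chi((q-z)/\ell)$. A *packet* is the real or imaginary part of
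$$\chi_z\,e^{\mathrm iN\xi\cdot q},\qquad z\in\tfrac\ell4\mathbb Z^2,\quad\ell<|z|\le1 .$$
For given $\xi$ and $s$ there are $O(s^{20})$ packets.

**Proposition 5.5.** *For all large $s$, there are packets $\phi_1,\dots,\phi_D$ with disjoint supports in $U$, and admissible functionals $\Lambda_1,\dots,\Lambda_D$, such that*
$$|\Lambda_j\mathcal T\phi_j|\ge cN^{-1},\qquad|\Lambda_i\mathcal T\phi_j|\le Cs^{-50}\quad(i\neq j),$$
*and, for all real $t_1,\dots,t_D$,*
$$\Big\|\sum_jt_j\mathcal T\phi_j\Big\|_{C^1(K)}\le CN\max_j|t_j| .$$

*Proof.* We first choose points $I_1,\dots,I_D\in B'$ whose images under $a$ are at least $4\ell$ apart.

In the twist case, complete $\sigma=\partial_1h/\partial_2h$ to coordinates $(\sigma,\sigma')$ on a rectangle in $B'$. Let $d=\lfloor cs^5\rfloor$, and take the points with $\sigma\in d^{-1}\mathbb Z$ and $\sigma'\in C\ell\,\mathbb Z$. At each of them, the integer vector $k=d\,(1,-\sigma)$ is orthogonal to $\nabla h$. For small $c$ and large $C$, we have $|k|\le s^5$ and the required separation. The number of points is of order $s^{15}$. Keep $D$ of them, with their functionals.

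In the twistless case, fix a small nonzero $\tau$ orthogonal to $\mathbf e$. Fix a closed disc $B''$ such that $B''$, $B''+\tau$ and $B''-\tau$ are disjoint and lie in $B'$. The disc $B''$ has room for order $s^{20}$ separated points. Keep $D$ of them, with the functionals of step $\tau$.

Let $z_j$ be a point of $\frac\ell4\mathbb Z^2$ nearest to $a(I_j)$. For $z=z_j$, define an operator $A$ and amplitudes $b_0$ and $b$ by
$$A=-\frac{1}{\mathrm iN\xi(Y)}\,Y,\qquad b_0=\frac{\xi(X)\chi_z+(\mathrm iN)^{-1}X\chi_z}{\xi(Y)},\qquad b=\sum_{l=0}^{99}A^lb_0 .$$
Each application of $A$ gains a factor $1/(N\ell)=1/s$ and does not enlarge the support. Thus $b$ satisfies the hypotheses of Lemma 5.4. Moreover $|b(a(I_j))|\ge c$ for large $s$, by property 3. We have
$$Y(b\,e^{\mathrm iN\xi\cdot q})-X(\chi_ze^{\mathrm iN\xi\cdot q})=-\mathrm iN\xi(Y)\,(A^{100}b_0)\,e^{\mathrm iN\xi\cdot q},$$
and the right side is $O(N^2s^{-100})$ in $C^1$. Since $b$ vanishes on $\Gamma$, estimate (5.1) yields
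$$\|\mathcal T(\chi_ze^{\mathrm iN\xi\cdot q})-b\,e^{\mathrm iN\xi\cdot q}\|_{C^1(K)}\le Cs^{-50}.\tag{5.7}$$

Lemma 5.4 now gives the first two estimates for the complex functions $\chi_{z_j}e^{\mathrm iN\xi\cdot q}$. Replacing $k$ by $-k$ shows that the upper bounds also hold for their conjugates, and hence for both their real and imaginary parts. At least one of these two parts satisfies the lower bound with $c/2$, and we call it $\phi_j$. The last estimate follows from (5.7), because the amplitudes $b$ have disjoint supports. ∎

### 5.5. The main theorem

**Theorem 5.6.** *Let $\mathbb G$ and $\mathcal W$ be as in Section 2, with $\omega\not\equiv0$. For every $V_0$ and $r\ge3$, almost every potential (2.1) has the following properties.*

1. *No closed loop of saddle type has a smooth Lyapunov function.*
2. *A nondegenerate closed loop has a smooth Lyapunov function if and only if it is definite.*

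*Proof.* Call a *witness* a potential together with a closed loop which violates statement 1, a size and an axis for it, and a chart from Proposition 5.2. The *type* of a witness consists of $m$, $\Gamma$, $B$, $\xi$, the case, and an integer $M$ bounding the $C^5$ norm of $(\Phi,h)$. There are countably many types, so it suffices to treat one. We use the scales (5.6).

*Replacing packets by polynomials.* We use Jackson's theorem on simultaneous approximation [4]. A function $\phi\in C^j$ supported in a fixed compact set can be approximated in $C^r$, for $j\ge r$, by a polynomial of degree at most $n$ with error at most $C_jn^{r-j}\|\phi\|_{C^j(\mathbb R^2)}$. For a packet and $j=12r+50$, this error is $O(s^{-50})$.

Packets vanish near the origin. We may therefore delete the terms of degree less than $r$ from the polynomial and keep this bound. For each packet $\phi$ we fix, independently of any witness, a real polynomial $P_\phi$ whose terms have degrees between $r$ and $n$, and such that
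$$\|P_\phi-\phi\|_{C^2}\le Cs^{-50}.\tag{5.8}$$
Give polynomials the Euclidean norm defined by $|P|^2=\sum_\alpha|\partial^\alpha P(0)|^2$. Markov's inequality, $\|\partial_iP\|_{C^0}\le n^2\|P\|_{C^0}$ for degree at most $n$, gives
$$|P|\le(n+1)\,n^{2n}\,\|P\|_{C^0}.\tag{5.9}$$

*Dividing the witnesses into cells.* Each witness $\mathbf w$ has a threshold $s_0(\mathbf w)$ beyond which Propositions 5.3 and 5.5 apply. We shall enlarge it by an amount depending only on $\mathbf w$ and its type. Divide the witnesses with $s_0(\mathbf w)\le s$ into cells according to three data.

- The class in Proposition 5.1. There are at most $\exp(Cs^{26})$ possibilities.
- The pair $(\Phi,h)$, to within $\eta$ in $C^1$. It suffices to record its $4$-jets to accuracy $c\eta$ on a net of mesh $c\eta^{1/4}$ in $B\times\mathbb T^2$. There are at most $\exp(Cs^{23}\log s)$ possibilities.
- The list $(\phi_1,\dots,\phi_D)$ in Proposition 5.5. There are at most $\exp(Cs^{14}\log s)$ possibilities.

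The number of cells is thus at most $\exp(C_1s^{26})$, where $C_1$ depends only on the type.

*Each cell is thin.* Fix a cell, and let $E$ be the span of the polynomials $P_{\phi_j}$. For large $s$ the packets have supremum norm $1$. Their supports are disjoint, so (5.8) shows that $\dim E=D$.

Suppose that two witnesses $\mathbf w$ and $\tilde{\mathbf w}$ in the cell satisfy
$$\tilde V-V=P+R,\qquad P=\sum_jt_jP_{\phi_j},\qquad\|R\|_{C^2}\le e^{-L}.\tag{5.10}$$
Put $t=\max_j|t_j|$ and $\delta=\tilde H-H$. Proposition 5.1 and (5.8) give
$$\Big\|\delta-\sum_jt_j\mathcal T\phi_j\Big\|_{C^1(\mathcal K)}\le C(e^{-L}+s^{-36}t).$$
By Proposition 5.5, it follows that $\|\delta\|_{C^1(\mathcal K)}\le C(Nt+e^{-L})$.

Choose $i$ with $|t_i|=t$, and apply the functional $\Lambda_i$ belonging to $\mathbf w$. Its norm on $C^0(\mathcal K)$ is at most $2$. Propositions 5.5 and 5.3 give
$$cs^{-11}t-C(e^{-L}+s^{-36}t)\le|\Lambda_i\delta|\le C(s^{-12}t+e^{-L}).$$
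The constants depend only on $\mathbf w$ and its type. After enlarging $s_0(\mathbf w)$, we obtain $t\le Cs^{11}e^{-L}$. Now $\|P\|_{C^0}\le2t$ and $n\log n=o(L)$. After one more enlargement, (5.9) shows that (5.10) implies
$$|P|\le e^{-L/2}.\tag{5.11}$$

*Estimating the probability.* Let $\mathcal O$ be the set of potentials (2.1) which differ from a potential in the cell by a function of $C^2$ norm less than $e^{-L}/2$. This is an open condition on $V-V_0$ in $C^2$, so $\mathcal O$ is measurable. If two of its elements differ by $P\in E$, the corresponding witnesses satisfy (5.10). By (5.11), every translate of $E$ meets $\mathcal O$ in a set of diameter at most $e^{-L/2}$.

The orthogonal component of $V-V_0$ in $E$ is a standard Gaussian vector, independent of the remainder. Its density is at most $1$, and a set of diameter $e^{-L/2}$ lies in a cube of that side. Fubini's theorem gives
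$$\mathbb P(\mathcal O)\le e^{-DL/2}=\exp(-s^{27}/2).$$

Let $\mathcal V_s$ be the set of potentials having a witness of the given type with $s_0(\mathbf w)\le s$. Summing over the cells, we see that $\mathcal V_s$ has outer probability at most
$$\exp(C_1s^{26}-s^{27}/2).$$
This tends to zero, while the sets $\mathcal V_s$ increase with $s$. Hence every $\mathcal V_s$ is a null set, and so is their union. This proves statement 1.

For statement 2, a definite closed loop has $H$ or $-H$ as a Lyapunov function. Conversely, suppose that a nondegenerate closed loop has a smooth Lyapunov function. By statement 1, $\operatorname{Hess}V_{\rm cl}$ is definite, and we may take it to be positive-definite. If $\mathbb G_{\rm cl}(0)$ were not positive-definite, then $\mathbb G_{\rm cl}^{-1}\operatorname{Hess}V_{\rm cl}$ would have a negative eigenvalue. The linearized flow would have a positive real eigenvalue, contradicting stability. ∎

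Combining the theorem with Proposition 3.2 gives an exact criterion.

**Corollary 5.7.** *Let $(\mathbb G,V_0,\mathcal W)$ be linearly controllable, with $\omega\not\equiv0$. For almost every potential (2.1), a nondegenerate closed loop with a smooth Lyapunov function exists if and only if $v_{11}>0$ or $\omega$ has an analytic integrating factor which is nonzero at the origin.*

## 6. Example

We take the metric and the actuator from the example in [9], with a different potential:

1. $\mathbb G=(1+y^2)\,dx^2+(1+x^2)\,dy^2$;
2. $\mathcal W=\operatorname{span}\{dy\}$;
3. $V$ is given by (2.1), with $V_0=xy$ and any $r\ge3$.

Here $v_{11}=0$ and $v_{12}=1$, so the system is linearly controllable. The connection form is
$$\omega=\frac{x\,dy-y\,dx}{\sqrt{(1+x^2)(1+y^2)}} .$$
Thus $\omega(0)=0$ and $d\omega(0)\neq0$.

For any closed loop, (3.2) shows that $\beta\omega$ is closed. Evaluating $d(\beta\omega)$ at the origin gives $\beta(0)=0$, as was found in [9] by a series expansion. Hence $Y(0)=\nu(0)\partial_x$ with $\nu(0)\ne0$, and (3.3) gives
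$$\operatorname{Hess}V_{\rm cl}=\begin{pmatrix}0&1/\nu(0)\\1/\nu(0)&*\end{pmatrix}.$$
Every closed loop is therefore of saddle type. Theorems 4.1 and 5.6 yield the following.

**Corollary 6.1.** *For almost every such $V$, the system has a Lyapunov stable closed loop, but none of its closed loops has a smooth Lyapunov function.*

By [6], the same system does have a stabilizing feedback with a positive-definite energy when gyroscopic forces are allowed.

**Remark.** The argument uses only $\omega(0)=0$, $d\omega(0)\ne0$ and $v_{11}=0\neq v_{12}$. The first two conditions also hold for a particle on the unit sphere which is pushed along a fixed axis, at a point of the corresponding equator. There $\mathbb G=(1-y^2)\,dx^2+(1-y^2)^{-1}dy^2$ and $\omega=y\,dx$.

For the potential $V_0=-x^2+2xy+y^2$ used in [9], Corollary 5.7 applies instead. After almost every perturbation (2.1), no nondegenerate closed loop of that system has a smooth Lyapunov function. This includes every closed loop meeting the eigenvalue condition of [9].

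## 7. Summary

We considered analytic systems with two degrees of freedom and one actuator, under analytic energy shaping without gyroscopic forces. Linear controllability guarantees a Lyapunov stable closed loop with an indefinite metric, but not a closed loop with a smooth Lyapunov function. Unless the actuated direction is parallel, for almost every potential the only nondegenerate closed loops with such a function are the definite ones.

The potentials in the negative results come from a probabilistic argument and are not explicit. We have not treated closed loops which are merely smooth, or Lyapunov functions of low regularity. Whether Theorem 4.1 extends to three or more degrees of freedom is not decided here.
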